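# Learning Topology of the Power Distribution Grid from Voltage Magnitudes with Arbitrary Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution grid is metered at a fraction of its nodes, often by devices that report only voltage magnitude. Known guarantees for learning the grid with missing nodes rely on side information such as impedances, injections or phase angles. This paper shows that, for generic parameters, magnitudes alone suffice. Meters may be placed anywhere, may be noisy and uncalibrated, and may be separated by any number of loaded missing nodes. Power flow is the lossy AC model linearized at an unknown operating point, and loads may share $\kappa$ common factors. From $m$ covariance matrices, taken at different time lags or load regimes, rank tests identify each line with $\ell$ meters downstream whenever $m(\ell-1)\ge\kappa+3$. The exceptions are a few lines at the feeder head and the order of two adjacent meters. For uncorrelated loads the threshold is sharp: one matrix resolves groups of four meters, two resolve groups of three, and three resolve the tree down to individual meters.

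## I. Introduction

The operating topology of a distribution feeder is a tree that changes with switching and is often poorly recorded. Deka, Backhaus and Chertkov [1] showed that voltage magnitudes reveal this tree when every node is metered. It is the minimum spanning tree for the variances of magnitude differences, and nothing has to be known about lines or loads.

Their treatment of missing data needs much more. Missing nodes must be more than two hops apart, and all impedances and injection covariances must be supplied. They ask how far these requirements can be reduced. The question matters because meters sit at customers, so that typically the whole interior of a feeder is missing. This paper removes both requirements and determines the resolution that magnitude covariances can then guarantee.

### A. Prior Work

The separation condition of [1] was weakened in [2] to non-adjacent missing nodes of degree at least three. That method uses phase angles, line impedances and injection statistics at the observed nodes. With meters only at the leaves, [3] and [4] recover the tree from magnitudes together with either impedances and injection statistics, or synchronized injection samples. Other methods probe the grid actively; see the survey [5]. We know of no published guarantee with unrestricted missing nodes that uses voltage magnitudes alone.

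Latent tree methods require an additive distance [6], or observations whose dimension is at least that of the hidden states [7]. Neither is available here. A line carries three fluctuating quantities (voltage, active flow and reactive flow), while a meter reports one.

Several ideas below are borrowed. Recognizing the splits of a tree by low rank, and merging clusters accordingly, appears in phylogenetics [8] and in latent causal discovery [9]. The passage from ranks to vertex cuts in Lemma 3 adapts the proof of the trek separation theorem of Sullivant, Talaska and Draisma [10]. The use of several lags or regimes comes from blind source separation [11], [12].

### B. Contribution of This Work

We classify all sets of meters whose stacked cross-covariance with the remaining meters has low rank (Theorem 1). The classification holds for every radial grid and every meter placement. It yields an algorithm that finds a line with $\ell$ meters downstream when

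$$m(\ell-1)\ge\kappa+3, \tag{1}$$

subject to two explicit exceptions (Theorem 2). For uncorrelated loads, three lags of the magnitude time series therefore reach the finest scale of the tree. Each common load factor, such as weather, costs one more lag.

The algorithm tolerates inverse-polynomial estimation error when the parameters are randomly perturbed (Theorem 3). For $\kappa=0$, condition (1) cannot be weakened by any method that uses these covariances, even in the noiseless, lossless model of [1] (Theorem 4).

Section II sets up the model and Section III proves the rank classification. Section IV gives the algorithm, Section V proves the converse, and Section VI concludes.

## II. Distribution Grid: Structure, Power Flows and Measurements

**Radial Structure:** The grid is a tree whose root, the substation, has one child. The $N$ other vertices are called nodes. Node $d$ has parent $\pi(d)$, and *line $d$* joins the two. A node counts as its own ancestor and descendant. We write $a\wedge b$ for the lowest common ancestor, and $[a,b]$ for the nodes on the path between $a$ and $b$, ends included.

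The set $O$ of metered nodes is arbitrary, with $n=|O|\ge2$. Let $O_d$ be the set of metered descendants of $d$. Learning the topology means finding the sets $O_d$. They describe the *reduced tree*, in which unmetered subtrees are removed, lines in series are merged and meters are drawn as leaves. We use the following terms.

- The *branches at $w$* are the nonempty sets $O_c$ with $\pi(c)=w$, together with $\{w\}$ if $w\in O$.
- A *bundle* is a nonempty union of branches at one node.
- *Main branches* and *main bundles* are those at $t$, the lowest common ancestor of all meters.
- If both ends of line $c$ are metered, its *exchanged set* is $O_c^*=(O_c\setminus\{c\})\cup\{\pi(c)\}$.

Single meters and nonempty sets $O_d$ are bundles. A bundle with two or more meters is a union of at least two branches at the lowest common ancestor of its meters. A bundle that is not main is a proper subset of a main branch.

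**Lemma 1.** *Let $X$ be a bundle or an exchanged set, other than $O_c^*$. Then $X\subseteq O_c$, $X\supseteq O_c$ or $X\cap O_c=\emptyset$.*

*Proof.* For a bundle at $w$, the first alternative holds if $w$ descends from $c$. If $c$ is strictly below $w$, then $O_c$ is empty or lies within one branch at $w$. Otherwise the sets are disjoint. For $X=O_d^*$ with $d\ne c$, the three alternatives hold when $c$ is respectively above $d$, below $d$, or incomparable with $d$. ∎

**Power Flow (PF) Models:** Let $z_d=(r_d,x_d)$ be the impedance of line $d$, let $F_d\in\mathbb R^2$ be the active and reactive power entering it, and let $\nu_d$ be the squared voltage magnitude at $d$. The AC equations of a radial grid are [13]

$$\begin{aligned}
\nu_d&=\nu_{\pi(d)}-2z_d\cdot F_d+|z_d|^2|F_d|^2/\nu_{\pi(d)},\\
F_d&=z_d|F_d|^2/\nu_{\pi(d)}+s_d+\eta_d(\nu_d)+\sum_{\pi(c)=d}F_c .
\end{aligned}\tag{2}$$

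Here $s_d=(p_d,q_d)$ is the exogenous load. The term $\eta_d$ represents shunts, voltage-dependent demand and local voltage control.

Linearize (2) at arbitrary flows $\bar F_d$, with unit substation voltage, and put $\varepsilon_d=-\delta\nu_d/2$. Then $\varepsilon_O=M\,\delta s$, where $M$ is rational in $z$, $\bar F$ and the slopes $\eta_d'$. At $\bar F=0$ and $\eta'=0$ this is the linear coupled (LC-PF) model of [1]:

$$\varepsilon_a=\sum_d Z_{a\wedge d}\cdot\delta s_d,\qquad Z_w=\sum_{e\text{ ancestor of }w}z_e. \tag{3}$$

**Assumption 1:** Load fluctuations consist of components that are uncorrelated between nodes, plus a known number $\kappa\ge0$ of common factors. The voltage covariances are thus

$$\Sigma^\tau=M\left(\Omega^\tau+\Lambda\Psi^\tau\Lambda^{\mathsf T}\right)M^{\mathsf T},\qquad \tau=1,\dots,m, \tag{4}$$

where $\Omega^\tau$ is block diagonal with a $2\times2$ block $\Omega_d^\tau$ for each node, and $\Lambda$ has $\kappa$ columns.

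The index $\tau$ may label the lags $0,\dots,m-1$ of one stationary record. It may instead label $m$ load regimes with the same $M$. In both cases $\Sigma^1$ is symmetric. The setting of [1] is $m=1$, $\kappa=0$.

**Measurements:** Meter $a$ reports an unknown nonzero multiple of $\varepsilon_a$, plus noise that is uncorrelated with the loads and with other meters' noise. For a nonempty $A\subsetneq O$ we always write $B=O\setminus A$, and define

$$K(A)=\begin{bmatrix}\Sigma^1_{A,B}\\ \vdots\\ \Sigma^m_{A,B}\end{bmatrix}\in\mathbb R^{m|A|\times|B|},\qquad \rho=m+\kappa+2 .$$

Noise does not enter these entries, and gains only rescale rows and columns. The rank of $K(A)$ is therefore observable.

A statement holds *generically* if it holds outside the zero set of a nonzero polynomial in the unknown parameters $z,\bar F,\eta',\Omega,\Lambda,\Psi$. The physically valid parameters contain an open set, and such a statement holds for almost all of them. Theorems 1 and 2 also hold generically within the LC-PF model, with the same proofs.

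## III. Rank Properties of Voltage Magnitudes in Radial Grids

The rest of the grid acts on a bundle through one voltage, and the bundle acts back through two power flows. This bounds the rank.

**Lemma 2.** *Generically, $\operatorname{rank}K(A)\le\rho-1$ if $A$ is a main bundle. Also $\operatorname{rank}K(A)\le\rho$ if $A$ is a bundle, an exchanged set, or a main bundle minus one meter.*

*Proof.* The common factors add at most $\kappa$ to the rank, so take $\kappa=0$. Let $A$ be a bundle at $w$. Let $I$ be the union of the subtrees of the children of $w$ whose branches are in $A$, and let $G$ be the total flow from $w$ into $I$.

The equations (2) indexed by $I$ involve the other unknowns only through $\nu_w$. The remaining equations involve the unknowns of $I$ only through $G$. Both linearized subsystems are invertible in the LC-PF model, and hence generically.

If only loads outside $I$ vary, $\varepsilon_A$ is therefore a linear function of $\delta\nu_w$. If only loads in $I$ vary, $\varepsilon_B$ is a linear function of $\delta G$. Thus $\operatorname{rank}M_{A,I^c}\le1$ and $\operatorname{rank}M_{B,I}\le2$. Now

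$$\Sigma^\tau_{A,B}=M_{A,I^c}\,\Omega^\tau_{I^c}\,M_{B,I^c}^{\mathsf T}+M_{A,I}\,\Omega^\tau_I\,M_{B,I}^{\mathsf T}.$$

After stacking, the first terms have rank at most $m$. The second terms share their right factor and have rank at most $2$.

If $A$ is a main bundle, take $w=t$. Then $B$ is also a bundle at $t$, so $\operatorname{rank}M_{B,I}\le1$ and the bound drops by one. Moving one meter out of a main bundle deletes rows of $K$ and adds one column, so the rank is then at most $\rho$.

For $A=O_c^*$, take $w=\pi(c)$ and let $I$ be the subtree of $c$. The same argument applies, because the first equation of (2) expresses $\nu_c$ through $\nu_w$ and $G=F_c$. ∎

It remains to show that no other set has low rank. Call four node sets $(U_1,U_2,U_3,U_4)$ a *separator* for $A$ if, for all $a\in A$, $b\in B$ and every node $d$, at least one of

$$U_1\cap[a,a\wedge d],\quad U_2\cap[a\wedge d,d],\quad U_3\cap[d,d\wedge b],\quad U_4\cap[d\wedge b,b] \tag{5}$$

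is nonempty. Its *cost* is $m|U_1|+2m|U_2|+2|U_3|+|U_4|$.

**Lemma 3.** *If $\mu$ is the least cost of a separator for $A$, then generically*

$$\operatorname{rank}K(A)\ge\min\{m|A|,\ |B|,\ \mu+\kappa\}.$$

*Proof.* It suffices to find a minor of this order that is not identically zero. We may do so in the LC-PF model, with diagonal $\Omega^\tau$ whose entries are indeterminates $\omega_s^\tau$. First let $\Lambda=0$.

*Paths.* Form an acyclic digraph $\mathcal D$ with vertices $P_d,Q_d,V_d$ for every node $d$. It has arcs $P_d\to V_d$ and $Q_d\to V_d$ of weights $r_d$ and $x_d$. When $\pi(d)$ is a node, it also has unit-weight arcs $P_d\to P_{\pi(d)}$, $Q_d\to Q_{\pi(d)}$ and $V_{\pi(d)}\to V_d$. By (3), the entries of $M$ are the sums of path weights from the load vertices $P_d,Q_d$ to the vertices $V_a$.

By the Lindström–Gessel–Viennot lemma (see [10]), a minor of $M$ is the signed sum of the weights of the vertex-disjoint path systems joining its columns to its rows. No cancellation occurs. Indeed, a monomial specifies which weighted arcs are used. The unit arcs form a forest, on which a flow is determined by its sources and sinks, so the monomial determines the system. A minor of $M$ is therefore nonzero whenever such a system exists.

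Take $m$ reversed copies of $\mathcal D$ and one forward copy. Add an arc from each load vertex of a reversed copy to the same vertex of the forward copy. The sources are the $V_a$, $a\in A$, in all reversed copies. The sinks are the $V_b$, $b\in B$, in the forward copy. Let $j$ be the largest number of vertex-disjoint source-to-sink paths.

Such a family crosses from copy $\tau$ at a set $S_\tau$ of load vertices. The sets $S_\tau$ are disjoint. In $\mathcal D$, each $S_\tau$ is linked by disjoint paths to some $A_\tau\subseteq A$, and their union $S$ is linked to some $B'\subseteq B$. Consider the minor of $K(A)$ with rows $A_1,\dots,A_m$ and columns $B'$. By Cauchy–Binet, its coefficient of $\prod_\tau\prod_{s\in S_\tau}\omega_s^\tau$ is

$$\pm\det M_{B',S}\prod_\tau\det M_{A_\tau,S_\tau}\ne0 .$$

The generic rank is thus at least $j$.

*Cuts.* By Menger's theorem, some $j$ vertices meet every source-to-sink path. Choose a copy $\tau$ and one of the letters $P,Q$ uniformly at random. Let $U_1$ and $U_2$ index the cut vertices of copy $\tau$ with letter $V$ and with the chosen letter, respectively. Let $U_3$ and $U_4$ index those of the forward copy with the chosen letter and with letter $V$, respectively.

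The four segments in (5) form a source-to-sink path, so these sets are a separator. Each cut vertex contributes exactly $1$ to the expected cost. Hence $\mu\le j$.

*Common factors.* Fix parameters that attain rank at least $\mu$ and have nonzero resistances. Then $M$ has full row rank, so $M\Lambda$ is arbitrary. With diagonal $\Psi^\tau$, each factor adds to $K(A)$ a matrix $(\psi\otimes\lambda_A)\lambda_B^{\mathsf T}$, where $\psi,\lambda_A,\lambda_B$ are arbitrary.

Product vectors span $\mathbb R^{m|A|}$. So, while the rank is below both dimensions, we can choose $\psi\otimes\lambda_A$ outside the column space and $\lambda_B$ outside the row space. This raises the rank by one. ∎

The next lemma classifies the cheap separators.

**Lemma 4.** *Suppose $A$ has a separator of cost $\mu<\min\{m|A|,|B|\}$.*

1. *If $\mu\le m+1$, then $A$ is a main bundle.*
2. *If $\mu=m+2$, then $A$ is a bundle, an exchanged set, or a main bundle minus one meter; or $m=1$ and $B$ is of one of these kinds.*

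*Proof.* Taking $d=b$ and $d=a$ in (5) gives, for all $a\in A$ and $b\in B$,

$$U_1\cap[a,a\wedge b]\neq\emptyset\ \text{ or }\ U_2\cap[a\wedge b,b]\ne\emptyset\ \text{ or }\ b\in U_3\cup U_4, \tag{6}$$

$$a\in U_1\cup U_2\ \text{ or }\ U_3\cap[a,a\wedge b]\ne\emptyset\ \text{ or }\ U_4\cap[a\wedge b,b]\ne\emptyset. \tag{7}$$

The cost bound makes $A_0=A\setminus(U_1\cup U_2)$ and $B_0=B\setminus(U_3\cup U_4)$ nonempty. By (6) and (7), both $U_1\cup U_2$ and $U_3\cup U_4$ are then nonempty.

If $U_1$ and $U_2$ together cost at least $2m$, then $2m+1\le m+2$. This forces $m=1$, $\mu=3$, $U_3=\emptyset$ and $|U_4|=1$. In that case $(U_4,U_3,U_2,U_1)$ is a separator of cost $3$ for $B$, and we argue with $B$ instead. We may therefore assume $U_1=\{u\}$ and $U_2=\emptyset$. By (6),

$$u\in[a,a\wedge b]\qquad(a\in A,\ b\in B_0). \tag{8}$$

So $A\subseteq O_u$, and no branch at $u$ meets both $A$ and $B_0$. Let $A^+$ be the union of the branches at $u$ that meet $A$, and call the meters of $A^+\setminus A$ *strays*. A stray belongs to $U_3\cup U_4$, lies strictly below $u$, and has no descendant in $B_0$. If there are no strays, $A=A^+$ is a bundle.

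*Case 1: $U_3=\emptyset$ and $|U_4|\in\{1,2\}$.* By (7), $U_4$ meets $[a\wedge b,b]$ for all $a\in A_0$ and $b\in B_0$, necessarily at a node that is not a stray. If $U_4$ has two non-strays, then $\mu=m+2$ and $A$ is a bundle.

Otherwise $U_4$ has exactly one non-stray $y$, and $y$ lies on all these paths. By (8), $a\wedge b$ is an ancestor of both $u$ and $y$. Since $a$ descends from $u$ and $b$ from $y$, it follows that $a\wedge b=u\wedge y$. Every meter lies in $A^+\cup B_0\cup\{y\}$, so every meter descends from $u$ or $y$. Therefore

$$a\wedge b=u\wedge y=t\qquad(a\in A_0,\ b\in B_0).$$

If $u=t$, then $A^+$ is a main bundle. If $u\neq t$, the main branch containing $O_u$ avoids $B_0\cup\{y\}$, so it equals $A^+$. In both situations $A$ is a main bundle if $|U_4|=1$, and a main bundle minus one stray if $|U_4|=2$.

*Case 2: $U_3=\{y\}$ and $U_4=\emptyset$.* Here $\mu=m+2$, and we may assume that $y$ is a stray. By (7), every meter of $A_0$ descends from $y$. Also $O_y\subseteq A^+=A\cup\{y\}$, so $A_0=O_y\setminus\{y\}$.

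If $u\notin A$, then $A=A_0$ is a bundle at $y$. Suppose $u\in A$. If a node $d$ lay strictly between $u$ and $y$, all four sets in (5) would be empty for $a\in A_0$, this $d$, and $b=y$. Hence $u=\pi(y)$ and $A=O_y^*$. ∎

**Theorem 1.** *For every radial grid and meter set, the following hold generically, for all $A$ simultaneously.*

1. *If $m|A|\ge\rho$ and $|B|\ge\rho$, then $\operatorname{rank}K(A)<\rho$ if and only if $A$ is a main bundle.*
2. *If $m|A|>\rho$ and $|B|>\rho$, then $\operatorname{rank}K(A)\le\rho$ if and only if $A$ is a bundle, an exchanged set or a main bundle minus one meter, or $m=1$ and $B$ is of one of these kinds.*

*Proof.* Sufficiency is Lemma 2, together with $K(B)=K(A)^{\mathsf T}$ when $m=1$. For necessity, Lemma 3 gives a separator of cost at most $m+1$ in Statement 1, and at most $m+2$ in Statement 2. This cost is below $\min\{m|A|,|B|\}$, so Lemma 4 applies. There are only finitely many sets $A$. ∎

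The inequality $m|A|>\rho$ is condition (1) with $\ell=|A|$.

## IV. Structure Learning with Arbitrary Missing Data

Let $k=1+\lceil(\kappa+3)/m\rceil$ be the least $\ell$ that satisfies (1). Call line $c$ a *head line* if at most $\rho$ meters lie outside $O_c$, or if $O_c$ is a main branch minus one meter.

Head lines account for little of the reduced tree. If $n>2\rho$, the sets of the first kind are nested, so at most $\rho$ of them differ from $O$. Each main branch contains at most one set of the second kind with two or more meters. For $m=3$, $\kappa=0$ and two main branches, this gives at most seven nontrivial sets, however large the grid.

**Rank Test:** A set $A$ *passes* if $|A|\ge k$, $|B|>\rho$, and one of the following holds:

- $\operatorname{rank}K(A)<\rho$;
- $\operatorname{rank}K(A)=\rho$, and $\operatorname{rank}K(A\cup\{b\})\ge\rho$ for all $b\in B$. When $m=1$, we also require $\operatorname{rank}K(B\cup\{a\})\ge\rho$ for all $a\in A$.

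For $m=1$ the test is symmetric in $A$ and $B$. Theorem 1 gives two generic facts.

**(F1)** A passing set is a bundle or an exchanged set, or, if $m=1$, possibly the complement of one.

**(F2)** A bundle $A$ with $|A|\ge k$ and $|B|>\rho$ passes unless it is a main branch minus one meter.

To see (F2), note that main bundles pass by the first clause. Any other bundle $A$ is a proper subset of a main branch. Then $A\cup\{b\}$ is a main bundle only if it equals that branch, and $B\cup\{a\}$ is never a main bundle.

**Algorithm 1: Rank-Based Topology Learning**

*Input:* the $m$ covariance matrices of the readings, and $\kappa$.

1. Start with one cluster for each meter.
2. While some union of between $2$ and $2k-1$ clusters passes, choose such a union $X$ with the fewest meters. Break ties by the largest sum of reading variances. Record $X$, call the merged clusters its *parts*, and replace them by $X$.
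3. If $m\ge\kappa+3$, discard each recorded $X$ that has a *witness*. A witness is a singleton or a set recorded in Step 2, say $W$, that is disjoint from $X$ and such that $Y\cup W$ passes for every part $Y$ of $X$.

Step 2 may assemble a junction with many branches in several stages. Step 3 removes the intermediate stages.

**Theorem 2.** *For every radial grid and meter set, the following hold generically. When $m=1$, Statements 1 and 2 are understood up to complement in $O$.*

1. *Every recorded set is a bundle or an exchanged set.*
2. *If $c$ is not a head line and $m(|O_c|-1)\ge\kappa+3$, then Step 2 records $O_c$ or, if both ends of the line are metered, one of $O_c$ and $O_c^*$.*
3. *Let $m\ge\kappa+3$, and suppose that on each line with both ends metered the downstream reading has the larger variance. If $c$ is not a head line and $O_c$ is not a main branch, then the sets retained within $O_c$ are exactly the sets $O_d\subseteq O_c$ with $|O_d|\ge2$. That is, the reduced tree below $c$ is recovered exactly.*

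The variance condition is vacuous when no two metered nodes are adjacent, as with end-user meters. It also holds in the model of [1], where voltage variance strictly increases away from the root [1, Theorem 1].

*Proof.* Statement 1 is (F1).

*Statement 2.* The set $A=O_c$ passes by (F2). Suppose that neither $A$ nor $O_c^*$ is recorded, nor their complements when $m=1$.

First, no cluster ever meets both $A$ and $B$. Let $X$ be the first that does. By (F1) and Lemma 1, either $X\supsetneq A$, or $m=1$ and $X\supsetneq B$. The smaller set passes and is a union of parts of $X$. It uses at least two parts, because it was never recorded. This contradicts the choice of $X$ as a smallest passing union.

At termination, $A$ is therefore a union of at least two clusters. Each is a bundle or an exchanged set. Otherwise $m=1$, and the complement of that cluster would violate Lemma 1.

We claim that some bundle $X\subseteq A$ with $|X|\ge k$ is a union of between $2$ and $2k-2$ clusters.

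Suppose some cluster in $A$ is an exchanged set $O_d^*$ with more than one meter. Then $d\in A$, and the cluster containing $d$ avoids the nonempty set $O_d\setminus\{d\}$. By Lemma 1 that cluster is $\{d\}$. Take $X=O_d^*\cup\{d\}$.

Otherwise all clusters in $A$ are bundles. Let $X\subseteq A$ be minimal among the bundles that have at least $k$ meters and are unions of two or more clusters. The set $A$ is one such bundle. Let $w$ be the lowest common ancestor of $X$. If some cluster in $X$ meets two branches at $w$, let $X_1$ be that cluster. If not, let $X_1$ be any branch at $w$ within $X$.

Both $X_1$ and $X\setminus X_1$ are then bundles at $w$ and unions of clusters. By minimality, each is a single cluster or has fewer than $k$ meters. Each thus consists of at most $k-1$ clusters, which proves the claim.

The algorithm has terminated, so $X$ fails the test. By (F2), $X$ is a main branch minus one meter. Since $A$ passes and lies in that branch, $A$ is $X$ plus one meter. Thus $A$ is a passing union of at most $2k-1$ clusters, contradicting termination.

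*Statement 3.* Here $k=2$ and $m>1$. We first show that no exchanged set is recorded.

Suppose $O_d^*$ is a passing union at some iteration. By Lemma 1, $\{d\}$ and $\{\pi(d)\}$ are then clusters. So $O_d$ is a union of equally many clusters and has equally many meters. It also passes. If it did not, (F2) would make $O_d\cup\{\pi(d)\}$ a main branch, and $O_d^*$ would fail as well. The tie-break prefers $O_d$, so $O_d^*$ is not chosen.

The set $O_c$ is at least two meters short of its main branch. Hence every bundle in $O_c$ with two or more meters passes, and Statement 2 shows that every $O_d\subseteq O_c$ with $|O_d|\ge2$ is recorded.

Step 3 does not discard $O_d$. By Lemma 1, a passing set $Y\cup W$ would have to equal $O_d^*$, which is possible for at most one part $Y$.

Any other recorded $X\subseteq O_c$ is a union of at least two, but not all, branches at some node $w$ with $O_w\subseteq O_c$. Every branch at $w$ is a singleton or is recorded. Recorded sets are nested or disjoint, so the parts of $X$ are unions of branches at $w$. Any branch at $w$ outside $X$ is therefore a witness, and $X$ is discarded. ∎

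**Complexity:** Fewer than $2n$ clusters ever exist, so the algorithm needs $O(n(2n)^{2k-1})$ rank computations. For $m\ge\kappa+3$ this is $O(n^4)$, even if $\kappa$ grows with $n$. The number of missing nodes does not enter.

**Finite Samples:** With estimated covariances, ranks are computed by thresholding singular values. The next result bounds the accuracy required.

**Theorem 3.** *Fix $m$ and $\kappa$, and consider the LC-PF model with unit gains. Let the scalar parameters be independent, with values in $[-1,1]$ and densities at most $\varphi$, where $\varphi\ge1$. There is $C=C(m,\kappa)$ such that, for $0<\delta<1$ and $\sigma=(\delta/(\varphi N))^C$, the following holds with probability at least $1-\delta$. If all off-diagonal covariances are known within $\sigma/(2mN)$, then counting singular values above $\sigma/2$ answers every rank test correctly.*

*Proof.* A nonzero integer polynomial $f$ of degree at most $D$ in the parameters satisfies

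$$\Pr\left(|f|<\epsilon^D\right)\le2D\varphi\epsilon\qquad(0<\epsilon\le1). \tag{9}$$

This is clear for constants. Otherwise, write $f=f_1\theta^j+\cdots$ in one variable $\theta$, with leading coefficient $f_1$ of degree at most $D-j$, and condition on the other variables. Then $|f|\ge|f_1|\epsilon^j$ unless $\theta$ is within $\epsilon$ of the real part of one of $j$ roots. Induction on the number of variables gives (9).

The tests ask only whether a rank reaches $\rho$ or $\rho+1$. The matrices $K(A)$ together have at most $2(mN^2)^{\rho+1}$ distinct submatrices of these orders. Their determinants are integer polynomials of degree at most $5(\rho+1)$, and their entries are $O(N^4)$.

Apply (9) and a union bound. For $C$ large enough, with probability at least $1-\delta$, every such submatrix that is not identically singular has least singular value at least $\sigma$. The corresponding singular value of $K(A)$ is at least as large. Estimation error moves each singular value by at most $\sigma/4$. ∎

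Polynomially many independent observation windows therefore suffice when loads and noise have bounded fourth moments. The exponent obtained this way is large and is not meant as a practical estimate.

## V. Limits of Learning from Voltage Magnitudes

We now take the model of [1]: LC-PF, $\kappa=0$, and exact, noiseless meters. Parameters are *admissible* if all resistances and reactances are positive and every $\Omega_d^\tau$ is symmetric and positive definite with positive entries. The $m$ matrices thus come from $m$ load regimes.

**Theorem 4.** *Let $\ell\ge2$ and $m(\ell-1)\le2$. Any metered radial grid can be extended, at any node, to two grids $\mathcal T$ and $\mathcal T'$ with the same meters such that:*

1. *a line of $\mathcal T$ has exactly $\ell$ meters downstream, and neither this set nor its complement is a bundle of $\mathcal T'$;*
2. *for each parameter vector in a nonempty open admissible set for $\mathcal T$, some admissible parameter vector for $\mathcal T'$ gives the same $\Sigma^1,\dots,\Sigma^m$, diagonals included.*

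The line in Statement 1 has no metered end, and the given grid can be chosen so that it is not a head line.

*Proof.* It suffices to treat $(m,\ell)=(2,2)$ and $(1,3)$, since the first implies the case $(1,2)$.

*Construction.* Attach to the chosen node a *stem*, a path of three nodes ending at $u$. Each new meter $i=1,\dots,\ell+1$ sits at the end of its own *spur*, also a path of three nodes. Spurs are joined to $u$ through *short lines*, as follows.

- For $\ell=2$, spur 3 hangs from $u$, and one short line leads from $u$ to the junction of spurs 1 and 2. In $\mathcal T'$, spurs 1 and 3 are interchanged.
- For $\ell=3$, spur 4 hangs from $u$. An upper short line leads to the junction of spur 3, and a lower one continues to the junction of spurs 1 and 2. In $\mathcal T'$, spurs 3 and 4 are interchanged.

Statement 1 holds for $\{1,\dots,\ell\}$ by Lemma 1. The two grids coincide electrically when the short lines have zero impedance, and we perturb from that point.

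*Covariances.* Let $F$ be the total load fluctuation of the new nodes. For a new node $v$, let $\xi_v$ and $Z_v$ be the voltage drop and the impedance accumulated from the attachment node. The new part affects $\Sigma^\tau$ only through the covariance $\Gamma^\tau$ of $(F,\xi_1,\dots,\xi_{\ell+1})$. It is enough to match these matrices. We suppress $\tau$ where possible.

Put $g_v=\operatorname{Cov}(F,\xi_v)$. Loads below $w$ enter $\xi_w$ with coefficient $Z_w$, and disjoint subtrees are uncorrelated. For $i\neq j$ and $w=i\wedge j$ this gives

$$\operatorname{Cov}(\xi_i,\xi_j)=\operatorname{Var}\xi_w+Z_w\cdot(g_i+g_j-2g_w).$$

Likewise, across a line from $v$ to $w$,

$$\operatorname{Var}\xi_w-\operatorname{Var}\xi_v=(Z_v+Z_w)\cdot(g_w-g_v).$$

With $\alpha=\operatorname{Var}\xi_u-2Z_u\cdot g_u$, these combine to

$$\operatorname{Cov}(\xi_i,\xi_j)=\alpha+Z_u\cdot(g_i+g_j)+\sum_{(v,w)}\zeta_{vw}\cdot(g_i+g_j-g_v-g_w), \tag{10}$$

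where the sum runs over the short lines above both meters and $\zeta_{vw}$ are their impedances.

*Freedom at $\zeta=0$.* Consider a three-node path with distinct cumulative impedances $Z_1,Z_2,Z_3$. Its loads contribute $\sum_jE_j\Omega_jE_j^{\mathsf T}$ to the covariance of total load and end-to-end drop, where $E_j=[\,I_2\ \ Z_j\,]^{\mathsf T}$. This linear map is onto the symmetric $3\times3$ matrices, because no nonzero quadratic form on $\mathbb R^3$ vanishes on three distinct planes.

Apply this to each spur and then to the stem, and vary $Z_u$ through a stem impedance. At $\zeta=0$, the vector $Z_u$ and, for each $\tau$, the quantities $\operatorname{Cov}F$, $g_i$, $\operatorname{Var}\xi_i$ and $\alpha$ can thus be varied independently to first order.

Moreover, $h_i=g_i-g_u$ equals $\sum_j\Omega_jZ_j$ along spur $i$, with impedances accumulated from $u$. It can be made any positive vector with admissible $\Omega_j$: fix small positive off-diagonal entries and solve $\Omega_jZ_j=h_i/3$ for the diagonals.

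By (10), variations of $(\Gamma^\tau)$ modulo those attainable with $\zeta=0$ form the following quotient space $\mathcal Q$. Its elements are arrays $(\Delta_{ij}^\tau)_{i<j}$, taken modulo the arrays

$$\beta^\tau+\gamma\cdot(h_i^\tau+h_j^\tau),\qquad\beta^\tau\in\mathbb R,\ \gamma\in\mathbb R^2. \tag{11}$$

Opening a short line at rate $\dot\zeta$ contributes $\dot\zeta\cdot(h_i^\tau+h_j^\tau)$ on the pairs below it, and zero on the others. We choose the $h_i$ so that:

- **(a)** in each grid, the short lines span $\mathcal Q$;
- **(b)** some strictly positive rates in the two grids give the same element of $\mathcal Q$.

*The case $(2,2)$.* Take linearly independent positive vectors $e^1,e^2$, and set $(h_1^\tau,h_2^\tau,h_3^\tau)=(3e^\tau,2e^\tau,e^\tau)$. The two numbers $\Delta_{12}^\tau+\Delta_{23}^\tau-2\Delta_{13}^\tau$ are coordinates on $\mathcal Q$. The short line contributes $5\dot\zeta\cdot e^\tau$ in $\mathcal T$ and $3\dot\zeta'\cdot e^\tau$ in $\mathcal T'$. This gives (a), and (b) holds with $\dot\zeta'=\tfrac53\dot\zeta$.

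*The case $(1,3)$.* Take $h_1=(1,2)$, $h_2=(2,1)$, $h_3=(2,2)$ and $h_4=(1,1)$. In $\mathcal T$ the short lines span all arrays supported on the pairs $12,13,23$, because $h_1+h_3$ and $h_2+h_3$ are independent. The entries $14,24,34$ can be matched by (11), because $h_1,h_2,h_3$ are affinely independent. The same holds in $\mathcal T'$ with 3 and 4 interchanged, which gives (a).

Open the upper and lower lines at rates $\tfrac17(1,1)$ and $\tfrac15(1,1)$ in $\mathcal T$, and at rates $\tfrac15(1,1)$ and $\tfrac17(1,1)$ in $\mathcal T'$. In the order $12,13,23,14,24,34$, the two arrays differ by

$$(0,1,1,-1,-1,0)=(6,7,7,5,5,6)-(6,6,6,6,6,6).$$

This is (11) with $\gamma=(1,1)$ and $\beta=-6$, which gives (b).

*Exact equality.* Let $\Phi$ and $\Phi'$ map the parameters of the two extensions to $(\Gamma^\tau)$, and let $\theta_0$ be the common point with $\zeta=0$. By (a), both maps are submersions at $\theta_0$. By (b), there are directions $\dot\theta$ and $\dot\theta'$, positive on all short impedances, such that

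$$\Phi(\theta_0+\epsilon\dot\theta)=\Phi'(\theta_0+\epsilon\dot\theta')+O(\epsilon^2).$$

Since $\Phi'$ is a submersion, an $O(\epsilon^2)$ correction of its argument makes the equality exact. For small $\epsilon>0$, both parameter vectors are admissible and $\Phi'$ is still a submersion. The admissible image of $\Phi'$ therefore contains a neighborhood of the common value. The admissible preimage of that neighborhood under $\Phi$ is the required open set. ∎

## VI. Conclusions

The separation of missing nodes, the line impedances and the injection statistics required in [1] can all be dropped. Away from the feeder head, and up to the order of adjacent meters, $m$ covariance matrices of voltage magnitudes generically identify every line with $m(\ell-1)\ge\kappa+3$. For uncorrelated loads this threshold is exact. The single covariance matrix used in [1] cannot in general resolve fewer than four meters, while three matrices reach individual meters.

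The guarantees concern linearized, single-phase power flow and generic parameters. They do not cover special cases such as an exactly uniform $r/x$ ratio, and additional lags do not help if all loads share one autocorrelation function. We do not claim that the head-line conditions are optimal, and we report no numerical experiments. Sharp sample complexity and unbalanced three-phase feeders are left for future work.
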